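# Nested weighted $k$-matchings in hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how well the maximum weight $k$-matchings of a hypergraph on $n$ vertices can be approximated, for all $k$ at once, by one increasing sequence of $k$-matchings. With no restriction on running time, the worst-case ratio is $(2n)^{1/4}-\frac12+o(1)$. For the expected weights of a random sequence it is $\Theta(\sqrt{\ln n})$. If only the capacities $k\ge h$ count, the ratio is bounded if and only if $h=\Omega(\ln n)$. When $h/\ln n\to\infty$ it is at most $11/9+o(1)$, but unlike the integrality gap it does not tend to 1 (for $n\ge3$). For two prescribed capacities in this range, the best constant valid for all hypergraphs is $1+\varphi^{-5}$, where $\varphi$ is the golden ratio.

*Keywords:* Hypergraph matching; Incremental optimization; Integer and linear programming; Randomized rounding

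## 0. Introduction

Let $H=(V,E)$ be a hypergraph with at most $n$ vertices and positive edge weights $w_e$. Edges are non-empty and may be repeated. A *$k$-matching* is a set of edges that covers no vertex more than $k$ times. A *fractional $k$-matching* is a vector $x\in[0,1]^E$ whose load $\sum_{e\ni v}x_e$ is at most $k$ at every vertex $v$. Let $M_{\rm opt}(k)$ and $M_{\rm R}(k)$ be the integral and the fractional maximum weight.

Suppose that the capacity $k$ grows, and that an edge, once accepted, cannot be given up. We then need a *chain from $h$*: a sequence $M_h\subseteq M_{h+1}\subseteq\cdots$ in which $M_k$ is a $k$-matching. The chain has *ratio* $R$ if $w(M_k)\ge M_{\rm opt}(k)/R$ for every $k\ge h$. Let $\rho(n,h)$ be the least $R$ such that every weighted hypergraph on at most $n$ vertices has a chain from $h$ of ratio $R$. Define $\bar\rho(n,h)$ in the same way for random chains, with $\mathbb E\,w(M_k)$ in place of $w(M_k)$. We study two questions:

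(1) How much is lost by requiring the $k$-matchings to be nested?

(2) Does the loss disappear when the capacities are large?

For a single capacity the corresponding questions concern the integrality gap. Aharoni et al. [1] proved $M_{\rm opt}(1)\ge M_{\rm R}(1)^2/n$ for unit weights, so this gap is at most $\sqrt n$. For general $k$ and arbitrary weights it is $O(n^{1/(k+1)})$; see Srinivasan [14]. Building on Raghavan and Thompson [13], Srivastav and Stangier [15] constructed a $k$-matching of weight at least $(1-\varepsilon)M_{\rm R}(k)$ for $k\ge24\varepsilon^{-2}\ln n$, under a mild condition on the weights. Their theorem holds for every large $k$, but the matchings it gives for different $k$ are unrelated.

Nested solutions have been studied in other settings. Hartline and Sharp [7] considered flows, knapsacks and bipartite matchings under constraints that loosen over time. Assadi et al. [3] used nested $b$-matchings of bipartite graphs for load balancing. For robust matchings [8] and robust independence systems [9], and in the framework of Bernstein et al. [4], it is the *number* of chosen elements that grows. In that model the greedy algorithm has ratio $\mathrm e/(\mathrm e-1)$ for monotone submodular functions [12]. Bienkowski et al. [5] recently improved this to about $1.373$ and proved a lower bound of $5/4$. Randomization is known to help for robust matchings [10].

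To our knowledge, questions (1) and (2) have not been asked for hypergraphs. The greedy algorithm together with the known gap bounds gives $\rho(n,h)=O(n^{1/(h+1)})$, in particular $\rho(n,1)=O(\sqrt n)$. Our main results are as follows, where $\varphi=(1+\sqrt5)/2$.

**Theorem** (Theorems 2.1, 3.2, 3.5 and Corollaries 3.3, 4.5).

(i) *As $n\to\infty$, $\rho(n,1)=(2n)^{1/4}-\frac12+o(1)$.*

(ii) *Uniformly in $n\ge2$ and $h\ge1$,*
$$\bar\rho(n,h)=\Theta\Big(1+\frac{\ln n}{h+\sqrt{\ln n}}\Big).$$
*Each of $\rho(n,h)$ and $\bar\rho(n,h)$ is bounded if and only if $h=\Omega(\ln n)$.*

(iii) *For every fixed $h\ge2$, $\rho(n,h)$ is $\Omega(n^{1/(h+3\sqrt h+10)})$ and $O(n^{1/(h+\sqrt{2h})}\ln n)$.*

(iv) *Let $n\ge2$, $0<\varepsilon<1$ and $h\ge1200\,\varepsilon^{-3}\ln(n/\varepsilon)$. Then there is a chain with $w(M_k)\ge(1-\varepsilon)\frac9{11}M_{\rm R}(k)$ for all $k\ge h$. If only two prescribed capacities, both at least $h$, have to be served, then $\frac9{11}$ can be replaced by $(1+\varphi^{-5})^{-1}=0.917\ldots$, and by no larger absolute constant.*

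The ratio $11/9$ in (iv) is smaller than both bounds of [5] for general submodular functions.

Section 1 reduces the construction of a chain to its first few members. For (i) we then have to compare only the optima at capacities $1,2,3,4$ and $8$. The lower bounds in (ii) and (iii) come from a single construction. For (iv) we average optimal fractional solutions over a logarithmic scale of marginal values of capacity, and round all capacities with the same random numbers.

All statements concern existence, and no complexity assumption is used. Throughout, $n\ge2$, $E\neq\emptyset$, and $\log$ is the binary logarithm. We write $W_k=M_{\rm opt}(k)$, fix a $k$-matching $N_k$ of weight $W_k$, and put $w(x)=\sum_e w_ex_e$ and $a^+=\max\{a,0\}$.

## 1. Sampling and greedy extension

The tools of this section are standard: the deletion method and the greedy argument of [12]. Put $g_k=2\mathrm e\,n^{1/(k+1)}$.

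**Lemma 1.1.** *Let $1\le k\le l$.*

(i) *Let $N$ be an $l$-matching whose edges have weight at most $\omega$, and let $0\le p\le1$. Then $N$ contains a $k$-matching of weight at least $p\,w(N)-\omega n\binom l{k+1}p^{k+1}$.*

(ii) *The support of a fractional $l$-matching $x$ contains a $k$-matching of weight at least $k\,w(x)/(l\,g_k)$. In $g_k$ one may replace $n$ by any $n'\ge1$ that bounds the number of vertices lying in more than $k$ edges of the support.*

**Proof.** (i) Choose the edges of $N$ independently with probability $p$. For every vertex and every set of $k+1$ chosen edges through it, delete one of these edges. A $k$-matching remains, and its expected weight is at least the stated bound.

(ii) Do the same with probabilities $px_e$, where $p=k/(\mathrm e\,l\,n^{1/(k+1)})$. The expected number of deletions is at most $n(pl)^{k+1}/(k+1)!\le1$. Only vertices in more than $k$ edges of the support contribute to this count. If $\omega$ is the largest weight in the support, we obtain a $k$-matching of weight at least $p\,w(x)-\omega$. Either this matching or a single edge has weight at least $p\,w(x)/2$. □

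**Algorithm EXTEND**

*Input:* an $s$-matching $B$, where $s\ge0$, and an integer $d\ge1$.

(1) Put $T_0=\emptyset$. Obtain $T_i$ from $T_{i-1}$ by adding a maximum weight $d$-matching of $E\setminus T_{i-1}$.

(2) For $k\ge s$ output $M_k=B\cup T_{\lfloor(k-s)/d\rfloor}$.

**Lemma 1.2.** *The output is a chain, and for $k\ge s+d$,*
$$w(M_k)\ge\frac{d}{2(s+2d)g_d}\,M_{\rm R}(k).$$

**Proof.** Let $i=\lfloor(k-s)/d\rfloor$. Every degree in $M_k$ is at most $s+id\le k$. Let $i\ge1$. We may assume $w(T_i)<M_{\rm R}(k)/2$. In each of the first $i$ steps, an optimal fractional $k$-matching then has at least half its weight on unused edges. By Lemma 1.1(ii) each step gains at least $dM_{\rm R}(k)/(2kg_d)$. Finally, $k\le i(s+2d)$. □

Taking $s=0$ and $d=h$ gives
$$\rho(n,h)\le4g_h.\tag{1}$$
We mostly use the following immediate consequence of the lemma.

**Corollary 1.3.** *Let $R\ge2(s+2d)g_d/d$, and let $M_h\subseteq\dots\subseteq M_s$, where $M_k$ is a $k$-matching. Suppose that $w(M_k)\ge W_k/R$ for $h\le k<s$ and that $w(M_s)\ge W_{s+d-1}/R$. Then the sequence extends to a chain from $h$ of ratio $R$.*

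## 2. Chains through all capacities

**Theorem 2.1.** $\rho(n,1)=(2n)^{1/4}-\frac12+o(1)$.

**Proof.** *Lower bound.* Let $q$ be the largest integer with $\binom q2\le n$. The vertices are the 2-subsets of $\{1,\dots,q\}$. For each $i$, the *star* of all pairs containing $i$ is an edge of weight 1. The set $V$ is a further edge, of weight $a$, where $a(a+1)=q$. Then $W_1\ge a$ and $W_2\ge q$.

Any two stars meet. If $V\notin M_1$, then $w(M_1)\le1$. If $V\in M_1$, then $M_2$ contains at most one star, so $w(M_2)\le a+1$. Hence every chain has ratio at least $a=(2n)^{1/4}-\frac12+o(1)$.

*Upper bound.* Put $Q=\sqrt{2n}+1$ and define $R>0$ by $R(R+1)=Q+1$. Then $R=(2n)^{1/4}-\frac12+o(1)$ and $n/R^4\to\frac12$. Let $\Lambda=10^7$. We assume that $n$ exceeds a suitable absolute constant. In particular,
$$n\le\tfrac23R^4,\qquad R\ge2\Lambda,\qquad R\ge7g_4.$$

Scale the weights so that $W_1=1$, and put $F=W_8$. Every edge has weight at most 1. Call an edge *heavy* if its weight is at least $1/R$, and *light* otherwise. By Corollary 1.3 with $d=4$, it suffices to find the first $s\le5$ members of a chain such that
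$$w(M_k)\ge W_k/R\quad(k<s),\qquad w(M_s)\ge F/R.\tag{2}$$

*Case 1: $F\le RW_2$.* A 2-matching has at most $n$ intersecting pairs of edges. Partition it into the least possible number $\chi$ of 1-matchings. There is an intersecting pair between any two classes, so $\binom\chi2\le n$ and $\chi\le Q$.

If $W_2\ge Q/R$, let $M_1$ be the heaviest class of $N_2$ and let $M_2=N_2$. Then (2) holds with $s=2$.

Otherwise let $M_1=N_1$, obtain $M_2$ by adding the heaviest class of $N_2\setminus N_1$, and let $M_3=N_1\cup N_2$. We have
$$\frac{w(M_2)}{W_2}\ge\frac{1-1/Q}{W_2}+\frac1Q\ge\frac{R+1-R/Q}{Q}\ge\frac1R,$$
because $R(R+1)=Q+1$ and $R^2\le Q$. So (2) holds with $s=3$.

*Case 2: $F>RW_2$ and $F\ge\Lambda R$.* For $p=8/R$ we have
$$n\binom83p^3\le\frac{\Lambda R}4,\qquad n\binom84p^4\le\frac\Lambda4.\tag{3}$$
If the light edges of $N_8$ had total weight at least $F/2$, Lemma 1.1(i) would give $W_2\ge4F/R-\Lambda/4>F/R$, a contradiction. So the heavy edges of $N_8$ weigh at least $F/2$.

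Choose each of them independently with probability $p$, and call the sample $S$. The mean of $w(S)$ is at least $4F/R\ge4\Lambda$, and its variance is at most its mean. By Chebyshev's inequality, $w(S)<2F/R$ has probability at most $1/\Lambda$. Let $X_i$ count the pairs consisting of a vertex and a set of $i$ edges of $S$ through it. By (3) and Markov's inequality, some outcome satisfies
$$w(S)\ge2F/R,\qquad X_3\le\Lambda R,\qquad X_4\le\Lambda.$$

Deleting at most $\Lambda$ edges from $S$ leaves a 3-matching $M_3$ of weight at least $F/R$. At most $\Lambda R$ vertices have degree 3 in it. By Lemma 1.1(ii) it contains a 2-matching $M_2$ with
$$w(M_2)\ge\frac{F/R}{3\mathrm e(\Lambda R)^{1/3}}\ge\frac F{R^2}>\frac{W_2}R.$$
Let $M_1$ consist of any edge of $M_2$. This edge is heavy, so (2) holds with $s=3$.

In the remaining two cases $W_2<F/R<\Lambda$.

*Case 3: $W_3\ge\Lambda$.* Suppose first that the heavy edges of $N_3$ weigh at least $R/4$. By Lemma 1.1(ii) they contain a 2-matching $M_2$ with
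$$w(M_2)\ge\frac R{6g_2}\ge\frac{R^{-1/3}}{12\mathrm e}\ge\frac\Lambda R.$$
Let $M_1$ consist of one of its edges and let $M_3=N_3$. Then (2) holds with $s=3$.

Otherwise the light edges of $N_3\setminus N_1$ weigh at least $W_3-R/4-1$. By Lemma 1.1(i) with $p=\omega=1/R$, they contain a 2-matching $T$ with
$$w(T)\ge\frac{W_3}R-\frac14-\frac1R-\frac n{R^4}\ge\frac{W_3}R-1.$$
Take $M_1=M_2=N_1$, $M_3=N_1\cup T$ and $M_4=N_1\cup N_3$. Since $W_2<R$ and $W_3\ge\Lambda>F/R$, (2) holds with $s=4$.

*Case 4: $W_3<\Lambda$.* Lemma 1.1(ii) gives $W_4\ge F/(2g_4)\ge F/R$. If $W_4\le R$, then $M_1=\dots=M_4=N_1$ and $M_5=N_1\cup N_4$ satisfy (2).

If $W_4>R$, then $N_4$ contains an edge $e$ of weight at least $\Lambda/R$. For otherwise Lemma 1.1(i) with $p=2\Lambda/R$ would give $W_3\ge2\Lambda-16\Lambda^5/R>\Lambda$. Now $M_1=M_2=M_3=\{e\}$ and $M_4=N_4$ satisfy (2). □

**Remark.** The order $n^{1/4}$ persists for unit weights. Take as vertices the pairs of points of an affine plane of prime order $q$. The edges are the $q^2$ stars and, for each of the $q+1$ directions, the set of pairs having that direction. Then $W_1\ge q+1$ and $W_2\ge q^2$. If $M_1$ contains no direction, then $|M_1|\le1$. If it contains one, then $M_2$ contains at most one star from each line in that direction, so $|M_2|\le2q+1$. With $q$ as large as possible, the ratio is at least $(\frac12-o(1))(2n)^{1/4}$.

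## 3. Random chains and later starts

We construct a hypergraph in which each of several consecutive capacities has its own good class of edges, while a chain can make substantial use of only one class. The idea of competing classes also underlies the region-choosing instances of [4].

Let $1\le L<k$, $b\ge k+L$ and $q\ge2$ be integers. The edges of $H(k,L,b,q)$ form classes $C_0,\dots,C_L$. Each class consists of $b$ blocks of $b$ edges, and every edge of $C_i$ has weight $q^i/b^2$. We specify a vertex by the set of edges containing it. There is one vertex for

(a) every set of $k+i$ edges from one block of $C_i$;

(b) every union of $k$ edges from one block of $C_i$ and $L+1$ edges from one other class $C_j$.

A class is *active* in an edge set $M$ if $M$ contains at least $k+L$ edges of one of its blocks.

**Lemma 3.1.** *$H(k,L,b,q)$ has at most $(L+1)^2\binom bk b^{2L+3}$ vertices, and $W_{k+i}\ge q^i$ for $0\le i\le L$. Let $M$ be a $(k+t)$-matching, where $0\le t\le L$.*

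(i) *An inactive class $C_i$ contributes at most $2kq^i/b$ to $w(M)$.*

(ii) *If $C_i$ is active, then $i\le t$, and every other class has at most $L$ edges in $M$ and is therefore inactive.*

**Proof.** There are at most $(L+1)\binom bkb^{L+1}$ vertices of type (a), and at most $L(L+1)\binom bkb^{2L+3}$ of type (b). Since $L+1\le k$, the class $C_i$ is a $(k+i)$-matching. An inactive class has fewer than $2kb$ edges in $M$, which gives (i). The vertices of type (a) give the first assertion of (ii), and those of type (b) give the second. □

**Theorem 3.2.** *Let $k=\max\{h,\lceil\sqrt{\log n}\,\rceil\}$. Then $\bar\rho(n,h)=\Theta(1+(\log n)/k)$, with absolute implied constants.*

**Proof.** *Upper bound.* Put $d=\lceil\log n\rceil$. By (1) there is a chain from $d$ of ratio $16\mathrm e$. So we may assume $h<d$, and hence $k\le d$. Extend this chain downwards by empty sets.

Group the capacities $j\in[h,d]$ according to the value of $\lfloor\log W_j\rfloor$. By Lemma 1.1(ii), $W_d/W_k\le2\mathrm e(d/k)2^{d/k}$, so the capacities in $[k,d]$ meet $O(d/k)$ groups. Capacities in $[h,k)$ exist only if $k=\lceil\sqrt{\log n}\,\rceil$, and then there are $O(d/k)$ of them. Thus there are $G=O(d/k)$ groups.

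For a group with least member $j$, take the chain that is empty before $j$ and equals $N_j$ from $j$ on. It achieves at least half the optimum throughout the group. A uniform choice among all $G+1$ chains has ratio at most $16\mathrm e(G+1)$.

*Lower bound.* Put $L=\lfloor(\log n)/(16k)\rfloor$, so that $L<k$. We show $\bar\rho(n,h)\ge(L+1)/4$, and may assume $L\ge1$. Take $q=2$ and $b=k2^{L+2}$. Since $\binom bk\le(\mathrm eb/k)^k$, the logarithm of the number of vertices is at most
$$2\log(L+1)+k(L+4)+(2L+3)(L+2+\log k)\le16kL\le\log n.$$

Consider any chain. By Lemma 3.1, at most one class $C_i$ is active in any of $M_k,\dots,M_{k+L}$, and it is inactive before capacity $k+i$. The inactive classes together contribute at most 1 to each of these matchings. Hence
$$\sum_{t=0}^L\frac{w(M_{k+t})}{W_{k+t}}\le\sum_{t\ge i}2^{i-t}+\sum_{t\ge0}2^{-t}\le4,$$
where the first sum on the right is omitted if no class is active. Taking expectations proves the claim. □

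Theorem 3.2, inequality (1) and $\bar\rho\le\rho$ give the following.

**Corollary 3.3.** *Let $h=h(n)$. Each of $\rho(n,h)$ and $\bar\rho(n,h)$ is bounded as $n\to\infty$ if and only if $h=\Omega(\ln n)$.*

For deterministic chains with a fixed start we need a nested form of Lemma 1.1.

**Lemma 3.4.** *For every $K$ there is a $c>0$ such that every $K$-matching $N$ contains $M_1\subseteq\dots\subseteq M_K$, where $M_k$ is a $k$-matching of weight at least $c\,w(N)\,n^{-1/(k+1)}/\ln n$.*

**Proof.** We may assume $N\ne\emptyset$. Since $|N|\le Kn$, the edges lighter than $w(N)/(2Kn)$ carry at most half the weight. So some $P\subseteq N$ of weight $\Omega(w(N)/\ln n)$ has all its edge weights within a factor 2 of each other.

Order $P$ at random. Let $M_k$ consist of the first $\lceil p_k|P|\rceil$ edges, where $p_k=n^{-1/(k+1)}/(4K)$. Then $w(M_k)\ge p_kw(P)/2$. If $|M_k|=1$, then $M_k$ is a $k$-matching. Otherwise $|M_k|\le2p_k|P|$, and $M_k$ fails to be a $k$-matching with probability at most $n\binom K{k+1}(2p_k)^{k+1}\le2^{-k-1}$. These probabilities sum to less than 1. □

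**Theorem 3.5.** *For every fixed $h\ge2$,*
$$\rho(n,h)=\Omega\big(n^{1/(h+3\sqrt h+10)}\big)\quad\text{and}\quad\rho(n,h)=O\big(n^{1/(h+\sqrt{2h})}\ln n\big).$$

**Proof.** Implied constants may depend on $h$.

*Lower bound.* Take $H(h,L,b,q)$ with $L=\lfloor\sqrt h\rfloor$ and $b=q^{L+1}$. Here $q$ is the largest integer with $(L+1)^2b^{h+2L+3}\le n$. Consider a chain from $h$ and apply Lemma 3.1.

If no class is active in $M_{h+L-1}$, this matching has weight $O(1/q)$, whereas $W_{h+L-1}\ge q^{L-1}$. Otherwise let $C_i$ be active in it. Then $C_i$ is also active in $M_{h+L}$, so the other classes contribute $O(q^{-L-2})$ to $M_{h+L}$ and to all earlier members. If $i=0$, then $w(M_{h+L})=O(1)$, whereas $W_{h+L}\ge q^L$. If $i\ge1$, then $C_i$ is inactive in $M_{h+i-1}$, so $w(M_{h+i-1})=O(q^{i-L-1})$, whereas $W_{h+i-1}\ge q^{i-1}$.

In every case the ratio is $\Omega(q^L)=\Omega(n^{1/D})$, where
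$$D=(1+1/L)(h+2L+3)\le h+3\sqrt h+10.$$

*Upper bound.* Put $u=\sqrt{2h}$, $r=1/(h+u)$, $d=3h$ and $K=2d$. Then $1/(d+1)<r$ and
$$\sum_{k\ge h}\Big(\frac1{k+1}-r\Big)^+=r\sum_{1\le i<u}\frac{u-i}{h+i}\le\frac{ru^2}{2h}=r.\tag{4}$$

Start with $j=K$. As long as some $k$ with $h\le k<j$ satisfies $W_j<n^{1/(k+1)-r}W_k$, replace $j$ by such a $k$. Since $W_k\le W_j$, any such $k$ has $1/(k+1)>r$, and hence $k<d$. By (4), the final $j$ satisfies $W_K\le n^rW_j$.

Apply Lemma 3.4 to $N_j$, and let $R=Cn^r\ln n$ with $C$ large. The stopping condition gives $w(M_k)\ge W_k/R$ for $h\le k<j$. If $j<d$, put $s=j$ and replace $M_s$ by $N_j$. If $j=K$, put $s=d$. In both cases $w(M_s)\ge W_K/R$ and $s+d-1\le K$, so Corollary 1.3 applies. □

## 4. Large capacities

We first construct nested fractional solutions and then round them. Inequalities and minima of vectors are taken coordinatewise.

**Theorem 4.1.** *Every weighted hypergraph has fractional $k$-matchings $x^{(1)}\le x^{(2)}\le\cdots$ with $w(x^{(k)})\ge\frac9{11}M_{\rm R}(k)$ for all $k\ge1$.*

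**Proof.** The function $M_{\rm R}$ is concave, non-decreasing and eventually constant, and $M_{\rm R}(0)=0$. So the numbers $\sigma_i=M_{\rm R}(i)-M_{\rm R}(i-1)$ are non-increasing and eventually zero. Fix an optimal fractional $j$-matching $y_j$ for each $j\ge0$. For $\sigma>0$ let $j(\sigma)$ be the number of indices $i$ with $\sigma_i>\sigma$. Then
$$w(y_{j(\sigma)})=\sum_{i:\,\sigma_i>\sigma}\sigma_i.$$

Put $\lambda=8/7$, and for $t>0$ define
$$x(t)=\min\Big\{\mathbf 1,\ \lambda\int_t^\infty y_{j(\sigma)}\,\frac{d\sigma}\sigma\Big\}.$$
Below, sums over $i$ run over the indices with $\sigma_i>t$, and $z_i=\lambda\ln(\sigma_i/t)$.

Every load of $x(t)$ is at most $\lambda\int_t^\infty j(\sigma)\,d\sigma/\sigma=\sum_iz_i$. As $t$ decreases from $\sigma_1$ to 0, this sum increases continuously from 0 to $\infty$, and $x(t)$ increases as well. Given $k$, choose $t$ with $\sum_iz_i=k$ and put $x^{(k)}=x(t)$. These vectors form an increasing sequence of fractional $k$-matchings.

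The measure $\lambda\,d\sigma/\sigma$ gives mass 1 to $[t,t\mathrm e^{1/\lambda}]$. So $x(t)$ dominates the average of $y_{j(\sigma)}$ over this interval, and
$$w(x^{(k)})\ge\sum_i\sigma_i\min\{1,z_i\}.$$
On the other hand, $M_{\rm R}(k)=\sigma_1+\dots+\sigma_k$ gives
$$\tfrac9{11}M_{\rm R}(k)\le tk+\sum_i\big(\tfrac9{11}\sigma_i-t\big)^+=\sum_i\sigma_i\Big[z_i\mathrm e^{-z_i/\lambda}+\big(\tfrac9{11}-\mathrm e^{-z_i/\lambda}\big)^+\Big].$$

We compare the two sums term by term. Since $\lambda<\mathrm e$, we have $z\mathrm e^{-z/\lambda}\le\min\{1,z\}$ for $z\ge0$. It remains to prove
$$\tfrac9{11}+(z-1)\mathrm e^{-z/\lambda}\le\min\{1,z\}.\tag{5}$$
For $z\ge1$ we have $(z-1)\mathrm e^{-z/\lambda}\le\frac87\mathrm e^{-15/8}<\frac2{11}$. For $0\le z\le1$, (5) states that $(1-z)(1-\mathrm e^{-z/\lambda})\le\frac2{11}$. As $1-\mathrm e^{-u}\le2u/(2+u)$ for $u\ge0$, the left side is at most $14z(1-z)/(16+7z)$. This is at most $\frac2{11}$ because $77z^2-70z+16$ has negative discriminant. □

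For two capacities the fractional problem can be solved exactly. For $0<\tau<1$ put
$$\psi(\tau)=\frac{(1+\sqrt\tau)^2}{\tau(1-\tau)},\qquad\gamma(\tau)=1+\frac1{\psi(\tau)}.$$
With $s=\sqrt\tau$ we have $\psi=(1+s)/(s^2(1-s))$, which is least when $s^2+s=1$. Thus $\max\gamma=1+\varphi^{-5}$, attained at $\tau=\varphi^{-2}$.

**Theorem 4.2.** (i) *Let $k<l$ and $\tau=k/l$. There are a fractional $k$-matching $x$ and a fractional $l$-matching $y\ge x$ with $w(x)\ge M_{\rm R}(k)/\gamma(\tau)$ and $w(y)\ge M_{\rm R}(l)/\gamma(\tau)$.*

(ii) *Let $k=pt$ and $l=qt$, where $p<q$ and $t$ are positive integers. There is a weighted hypergraph on $q+1$ vertices for which $\gamma(p/q)$ cannot be decreased in* (i), *even if $M_{\rm R}$ is replaced by $M_{\rm opt}$.*

**Proof.** (i) Let $x^*$ and $y^*$ be optimal for $k$ and $l$. Normalize $w(y^*)=1$, and put $f=w(x^*)\ge\tau$ and $a=w((x^*-y^*)^+)$.

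The better of the nested pairs $(\min\{x^*,y^*\},\,y^*)$ and $(\tau y^*,\,y^*)$ has weights $(f-\delta_1,\,1)$, where $\delta_1=\min\{a,f-\tau\}$. The pair
$$\big(x^*,\ x^*+(1-\tau)(y^*-x^*)^+\big)$$
is also nested and feasible. It has weights $(f,\,1-\delta_2)$, where
$$0\le\delta_2=\tau(1-f)-(1-\tau)a\le\tau(1-\tau)-\delta_1.$$

We may assume $\delta_1,\delta_2>0$. Define $\eta$ by $1/\eta=f/\delta_1+1/\delta_2$. The convex combination of the two pairs with coefficients $\eta f/\delta_1$ and $\eta/\delta_2$ has weights $(1-\eta)f$ and $1-\eta$. By $f\ge\tau+\delta_1$ and the Cauchy–Schwarz inequality,
$$\frac1\eta\ge1+\frac\tau{\delta_1}+\frac1{\delta_2}\ge1+\frac{(1+\sqrt\tau)^2}{\delta_1+\delta_2}\ge1+\psi(\tau).$$
This is equivalent to $1-\eta\ge1/\gamma(\tau)$.

(ii) Let $\tau=p/q$ and $a=\tau(1-\tau)\sqrt\tau/(1+\sqrt\tau)$. The vertices are $u$ and $v_i$, $i\in\mathbb Z_q$. There are three classes of edges, with equal weights inside each class:

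- $A$ consists of $k$ copies of $\{u\}$ and has total weight $a$.
- $B$ consists of $t$ copies of $\{u,v_{i+1},\dots,v_{i+q-p}\}$ for each $i$ and has total weight $1-\tau$.
- $C$ consists of $k$ copies of $\{v_i:i\in\mathbb Z_q\}$ and has total weight $\tau$.

The sets $A\cup C$ and $B\cup C$ show that $W_k\ge a+\tau$ and $W_l\ge1$.

Let $x\le y$ be feasible for $k$ and $l$, and denote averages over a class by subscripts. Averaging the constraints at the $v_i$ gives $(1-\tau)x_B+\tau x_C\le\tau$. The constraint at $u$ gives $\tau y_A+y_B\le1$. Using $y_A\ge x_A$, we get
$$w(x)\le ax_A+\tau,\qquad w(y)\le1-\big(\tau(1-\tau)-a\big)x_A.$$
Suppose that $w(x)\ge(1-\eta)W_k$ and $w(y)\ge(1-\eta)W_l$, where $\eta\le1$. Then
$$1=(1-x_A)+x_A\le\eta\Big(1+\frac\tau a+\frac1{\tau(1-\tau)-a}\Big)=\eta\,(1+\psi(\tau)).\qquad\square$$

We round as in [13, 15], with two changes. The same random numbers serve all capacities, and the heaviest edges are accepted in advance, so that no condition on the weights is needed.

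**Algorithm P-CHAIN**

*Input:* $\varepsilon\in(0,1)$, a set $I$ of positive integers, and fractional $k$-matchings $x^{(k)}$, $k\in I$, increasing with $k$.

(1) Put $\delta=\varepsilon/3$. Sort the edges by non-increasing weight, and let $S_k$ consist of the first $\min\{|E|,\lfloor\delta k\rfloor\}$ of them.

(2) Choose independent uniform numbers $\theta_e\in[0,1]$, $e\in E$.

(3) For $k\in I$ output $M_k=S_k\cup\{e:\theta_e<(1-2\delta)x^{(k)}_e\}$.

**Lemma 4.3** (Angluin and Valiant [2]; see [11]). *Let $Y$ be a sum of independent random variables with values in $[0,1]$. Let $\mu\ge\mathbb EY$ and $0<\beta\le1$. Then*
$$\operatorname{Prob}(Y>(1+\beta)\mu)\le\mathrm e^{-\beta^2\mu/3},\qquad\operatorname{Prob}(Y<(1-\beta)\mathbb EY)\le\mathrm e^{-\beta^2\mathbb EY/2}.$$

**Lemma 4.4.** *Suppose that every $k\in I$ satisfies $k\ge1200\,\varepsilon^{-3}\ln(n/\varepsilon)$ and $w(x^{(k)})\ge M_{\rm R}(k)/2$. The sets output by P-CHAIN are nested. With probability at least $2/3$, for all $k\in I$ the set $M_k$ is a $k$-matching of weight at least $(1-\varepsilon)w(x^{(k)})$.*

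**Proof.** Both parts of $M_k$ increase with $k$. Fix $k$ and put $X=w(x^{(k)})$. Apply Lemma 4.3 with $\mu=(1-2\delta)k$ and $\beta=\delta/(1-2\delta)$. A given vertex lies in more than $(1-\delta)k$ edges of $M_k\setminus S_k$ with probability at most $\mathrm e^{-\delta^2k/3}$. If this happens at no vertex, $M_k$ is a $k$-matching.

Adding any one edge to $S_k$ gives a set of at most $k$ edges, which is a $k$-matching. So every edge outside $S_k$ has weight at most $M_{\rm R}(k)/(\delta k)\le\omega:=2X/(\delta k)$. The variable $Y=w(M_k\setminus S_k)$ satisfies $\mathbb EY\le X$ and $w(S_k)+\mathbb EY\ge(1-2\delta)X$. Lemma 4.3 applied to $Y/\omega$ gives
$$\operatorname{Prob}(Y<\mathbb EY-\delta X)\le\mathrm e^{-\delta^2X/(2\omega)}=\mathrm e^{-\delta^3k/4};$$
if $\delta X>\mathbb EY$, the event is empty.

With $h=\min I$, the total probability of failure is at most
$$\sum_{k\ge h}2n\,\mathrm e^{-\delta^3k/4}\le270\,n\,\varepsilon^{-3}\mathrm e^{-\varepsilon^3h/108}\le270\,n^{-10}<\tfrac13.\qquad\square$$

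**Corollary 4.5.** *Let $0<\varepsilon<1$ and $h\ge1200\,\varepsilon^{-3}\ln(n/\varepsilon)$.*

(i) *There is a chain with $w(M_k)\ge(1-\varepsilon)\frac9{11}M_{\rm R}(k)$ for all $k\ge h$.*

(ii) *For $h\le k<l$ there are a $k$-matching $M_k$ and an $l$-matching $M_l\supseteq M_k$ with $w(M_j)\ge(1-\varepsilon)M_{\rm R}(j)/(1+\varphi^{-5})$ for $j=k,l$. No smaller absolute constant can replace $1+\varphi^{-5}$, even with $M_{\rm opt}$ in place of $M_{\rm R}$.*

**Proof.** Apply Lemma 4.4 to the vectors of Theorems 4.1 and 4.2(i). For the last assertion use Theorem 4.2(ii) with $p/q$ close to $\varphi^{-2}$, $\varepsilon$ small and $t$ large. □

**Remark.** With $p=1$ and $q=2$, Theorem 4.2(ii) gives $\rho(3,h)\ge\gamma(\frac12)>1.085$ for every $h$. The bound also holds for $\bar\rho(3,h)$, since the marginals of a random chain are nested fractional matchings. So the answer to question (2) is negative already on three vertices.

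## 5. Concluding remarks

(a) For all capacities $k\ge h$ together, with $n\to\infty$ and $h/\ln n\to\infty$, we have shown only that $\rho(n,h)$ lies between $1+\varphi^{-5}-o(1)$ and $11/9+o(1)$. What is the correct constant?

(b) Theorem 3.5 gives the exponent of $\rho(n,h)$ as $1/(h+\Theta(\sqrt h))$, but we know it exactly only for $h=1$. For unit weights and $h=1$, the coefficient of $(2n)^{1/4}$ is determined only up to a factor 2.

(c) The chains of Sections 2 and 3 are built from optimal integral solutions, which are NP-hard to find. Those of Section 4 need only optimal fractional solutions and one run of P-CHAIN. We have not worked out a deterministic implementation in the RAM model as in [15].
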